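\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{observ}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A Short Consistency Proof for Compact Linearizations of Binary
Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mallach gave three conditions under which the compact linearization of a
binary quadratic program is consistent. We derive their sufficiency by
applying one elementary implication twice. The proof treats equations and
inequalities alike, and it also yields two results on linear programming
relaxations that previously had proofs of their own. The conditions were
stated to be necessary as well. We show that this is false if taken
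literally, and we prove a corrected converse by changing a single
coordinate of a consistent solution.
\end{abstract}

\section{Introduction}

This note concerns binary quadratic programs (BQPs) in variables
$x\in\{0,1\}^n$ whose constraints include
\begin{align}
 \sum_{h\in A_k}\alpha^k_h x_h &= \beta^k
   &&\text{for all } k\in K_E, \label{eq}\\
 \sum_{h\in A_k}\alpha^k_h x_h &\le \beta^k
   &&\text{for all } k\in K_I. \label{ineq}
\end{align}
Here $A_k\subseteq N=\{1,\dots,n\}$, and all $\alpha^k_h$ and $\beta^k$ are
positive reals. Let $K=K_E\cup K_I$, and let $X$ be the set of binary
solutions of \eqref{eq} and \eqref{ineq}. The objective function and any
further constraints play no role below. A linearization replaces each
product $x_ix_j$ by a variable $y_{ij}\in[0,1]$ and adds linear constraints
that force $y_{ij}=x_ix_j$. For binary $x$, the inequalities of Glover and
Woolsey~\cite{GW},
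\begin{equation}\label{gw}
 y_{ij}\le x_j,\qquad y_{ij}\le x_i,\qquad x_i-y_{ij}\le 1-x_j,
\end{equation}
do so: the first two give $y_{ij}=0$ if a factor is zero, and the third
gives $y_{ij}=1$ otherwise.

A \emph{compact linearization} uses instead the products of \eqref{eq} and
\eqref{ineq} with selected factors $x_j$ and $1-x_j$. The main theorem of
Mallach~\cite[Theorem~4]{M18} states that these force $y_{ij}=x_ix_j$ at all
integer solutions if and only if the selection meets three conditions.
In Sect.~\ref{s:main}, we give a short proof of the `if' part in full
generality, and of a corrected `only if' part. Sect.~\ref{s:nec} shows that
a correction is unavoidable. Sect.~\ref{s:lp} treats fractional solutions.

\section{Related Consistency Proofs}

Compact linearization is due to Liberti~\cite{L}, who considered assignment
constraints. Mallach repaired the conditions for that case~\cite{M16}, and
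extended the method to equations with positive coefficients~\cite{M17} and
then to inequalities~\cite{M18}. He later developed it under the name
`inductive linearization'~\cite{M21}. Our comparison is with the proofs in
\cite{M16,M17,M18}; we have not been able to consult the text of~\cite{M21}.

The sufficiency proof in~\cite{M18} consists of three arguments: one for
products with a zero factor, one by contradiction for $x_i=x_j=1$ when an
equation is available, and one for $x_i=x_j=1$ when an inequality is
available. Two more proofs handle fractional solutions under unit
coefficients.

We keep Mallach's order of deduction, with upper bounds on $y$ before lower
bounds, and his use of positive coefficients. We also use a standard fact
from the reformulation-linearization technique of Sherali and
Adams~\cite{SA}: an equation and its product with $x_j$ imply its product
with $1-x_j$. A similar subtraction occurs for assignment constraints in
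\cite[Theorem~5]{M18}. The simplification lies in using this fact at the
outset. The argument by contradiction then disappears, and all the other
arguments just listed become instances of implication~\eqref{key} below.

\section{Consistency of Compact Linearizations}\label{s:main}

We recall the construction of~\cite{M18}. Equation $k\in K_E$ is multiplied
by $x_j$ for all $j$ in a chosen set $B^E_k\subseteq N$. Inequality
$k\in K_I$ is multiplied by $x_j$ for $j\in B^+_k\subseteq N$, and by $1-x_j$
for $j\in B^-_k\subseteq N$. Let $Q$ consist of the pairs $(i,j)$, $i\le j$,
whose products arise in this way. Each of these products is replaced by a
variable in $[0,1]$, which we write as either $y_{ij}$ or $y_{ji}$.

For $k\in K_E$, put $B^+_k=B^-_k=B^E_k$. Given \eqref{eq}, the resulting
\emph{linearization constraints} are equivalent to
\begin{align}
 \sum_{h\in A_k}\alpha^k_h\,y_{hj} &\le \beta^k x_j
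   &&\text{for all } k\in K,\ j\in B^+_k, \label{plus}\\
 \sum_{h\in A_k}\alpha^k_h\,(x_h-y_{hj}) &\le \beta^k(1-x_j)
   &&\text{for all } k\in K,\ j\in B^-_k. \label{minus}
\end{align}
For $k\in K_I$ this is their definition. For $k\in K_E$, substituting
\eqref{eq} turns \eqref{minus} into the reverse of \eqref{plus}, so the pair
is the linearization equation $\sum_{h\in A_k}\alpha^k_hy_{hj}=\beta^kx_j$.

With $R^\pm=\bigcup_{k\in K}A_k\times B^\pm_k$, Mallach's conditions on a
pair $(i,j)\in Q$ read as follows.

\begin{cond}\label{c1} $(i,j)\in R^+$. \end{cond}
\begin{cond}\label{c2} $(j,i)\in R^+$. \end{cond}
\begin{cond}\label{c3} $(i,j)\in R^-$ or $(j,i)\in R^-$. \end{cond}

Call the linearization \emph{consistent at $x$} if every $y\in[0,1]^Q$
satisfying \eqref{plus} and \eqref{minus} has $y_{ij}=x_ix_j$ for all
$(i,j)\in Q$. The property studied in~\cite{M18} is consistency at all
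$x\in X$. For the converse we need the set
\[
 X^{\le}=\Big\{x\in\{0,1\}^n \;\Big|\;
   \sum_{h\in A_k}\alpha^k_hx_h\le\beta^k \text{ for all } k\in K\Big\},
\]
which contains $X$ and equals $X$ if $K_E=\emptyset$. A pair $(i,j)$ is
\emph{trivial} if $x_ix_j=0$ throughout $X^\le$.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] If Conditions~\ref{c1}--\ref{c3} hold for all pairs in $Q$, then
 the linearization is consistent at every binary $x$, and in particular at
 every $x\in X$.
\item[(b)] If the linearization is consistent at every $x\in X^\le$, then
 Conditions~\ref{c1}--\ref{c3} hold for all nontrivial pairs in $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $u\in[0,1]^{A_k}$ and $t\in\{0,1\}$,
\begin{equation}\label{key}
 \sum_{h\in A_k}\alpha^k_hu_h\le\beta^kt
 \quad\Longrightarrow\quad u_h\le t\ \text{ for all } h\in A_k. \tag{$*$}
\end{equation}
Indeed, $t=1$ asks for nothing, and for $t=0$ each of the nonnegative
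summands must vanish.

Apply \eqref{key} to \eqref{plus}. By Conditions~\ref{c1} and~\ref{c2}, this
gives $y_{ij}\le x_j$ and $y_{ij}\le x_i$ for all $(i,j)\in Q$. Hence all
differences $x_h-y_{hj}$ in \eqref{minus} lie in $[0,1]$, and \eqref{key}
applies to \eqref{minus} too. By Condition~\ref{c3}, it gives
$x_i-y_{ij}\le1-x_j$ or $x_j-y_{ij}\le1-x_i$, which are the same inequality.
Thus \eqref{gw} holds, and $y_{ij}=x_ix_j$.

\smallskip
(b) Let $(i,j)\in Q$ be nontrivial. As the coefficients are positive, the
incidence vector $z$ of $\{i,j\}$ lies in $X^\le$. At any $x\in X^\le$, the
true products satisfy \eqref{plus} and \eqref{minus}. If a condition fails,
we start from such a solution and make $y_{ij}$ wrong without violating
these constraints.

If Condition~\ref{c3} fails, take $x=z$ and lower $y_{ij}$ from $1$ to $0$.
This preserves \eqref{plus}, and $y_{ij}$ does not occur in \eqref{minus}.

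If Condition~\ref{c1} fails, obtain $x$ from $z$ by setting $x_j=0$, and
raise $y_{ij}$ from $0$ to $1$. This preserves \eqref{minus}. A constraint
\eqref{plus} containing $y_{ij}$ must have the factor $x_i$ with $i\ne j$.
It now reads $\sum_{h\in A_k}\alpha^k_hz_h\le\beta^k$, which is true.
Condition~\ref{c2} is symmetric.
\end{proof}

In particular, for programs without equations and without trivial pairs in
$Q$, the equivalence of~\cite[Theorem~4]{M18} holds exactly as stated.

\section{Limits of Necessity}\label{s:nec}

\subsection{Two Counterexamples}

Part~(b) differs from the literal converse in two ways: it uses $X^\le$ in
place of $X$, and it exempts trivial pairs. Neither change can be dropped.

\begin{example}\label{ex}
Multiply $x_1+x_2=1$ by $x_3$ and $x_4$, and multiply $x_3+x_4=1$ by $x_1$
only. Then $Q=\{1,2\}\times\{3,4\}$, no pair in $Q$ is trivial, and the
linearization constraints are
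\[
 y_{13}+y_{23}=x_3,\qquad y_{14}+y_{24}=x_4,\qquad y_{13}+y_{14}=x_1.
\]
Condition~\ref{c2} fails for $(2,3)$ and $(2,4)$. However, by the familiar
dependence among the equations of a transportation problem,
\[
 y_{23}+y_{24}=x_3+x_4-x_1=x_2.
\]
So multiplying $x_3+x_4=1$ by $x_2$ as well changes neither $Q$ nor the set
of solutions. After that step all three conditions hold. By
Theorem~\ref{main}(a), the original linearization is therefore consistent at
every $x\in X$.
\end{example}

\begin{example}
Let $n=1$ and multiply $2x_1\le1$ by $x_1$ only. Then $X=X^\le=\{0\}$, and
$2y_{11}\le x_1$ forces $y_{11}=0$. The linearization is consistent on $X^\le$,
although Condition~\ref{c3} fails for the trivial pair $(1,1)$.
\end{example}

\subsection{Necessity in the Presence of Equations}

Necessity is justified in~\cite{M18} by the remark that there is no other
way to enforce the required values of $y_{ij}$. Example~\ref{ex} shows that
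several equations together may provide another way. On $X$ itself, the
remark is correct for Condition~\ref{c3}, and it becomes correct for
Conditions~\ref{c1} and~\ref{c2} if constraints are taken one at a time.
In the following statement, a linearization equation counts as one
constraint.

\begin{observ}
Let $x\in X$ and $(i,j)\in Q$, and let $y$ range over $[0,1]^Q$.
\begin{enumerate}
\item[(a)] If $x_i=x_j=1$ and the linearization constraints force
 $y_{ij}=1$, then Condition~\ref{c3} holds for $(i,j)$.
\item[(b)] Let $x_j=0$, and let $x_i=1$ unless $i=j$. If a single
 linearization constraint forces $y_{ij}=0$, then Condition~\ref{c1} holds
 for $(i,j)$. With the roles of $x_i$ and $x_j$ exchanged, the same is true
 of Condition~\ref{c2}.
\end{enumerate}
\end{observ}

\begin{proof}
For (a), lower $y_{ij}$ at the given $x$ as in the proof of
Theorem~\ref{main}(b).

For (b), suppose that Condition~\ref{c1} fails. We satisfy any one
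constraint with $y_{ij}>0$. If it does not contain $y_{ij}$, take the true
products and raise $y_{ij}$. If it is an inequality \eqref{minus}, set all
entries of $y$ to $1$. Otherwise it is the product of some constraint $k$
with $x_i=1$, and we set all entries to
$\min\{1,\beta^k/\sum_{h\in A_k}\alpha^k_h\}$. This gives equality when
$k\in K_E$, since then $x\in X$ implies
$\beta^k\le\sum_{h\in A_k}\alpha^k_h$.
\end{proof}

\section{LP Relaxation Strength}\label{s:lp}

In deriving \eqref{gw}, we used integrality only to justify \eqref{key}.
The sufficiency parts of Theorems~5 and~6 in~\cite{M18}, on assignment and
`knapsack' constraints, therefore need no separate argument. The two types
may also be mixed.

\begin{corollary}
Suppose that all $\alpha^k_h$ and $\beta^k$ equal $1$ and that
Conditions~\ref{c1}--\ref{c3} hold for all pairs in $Q$. Then \eqref{plus}
and \eqref{minus} imply \eqref{gw} for all $x\in[0,1]^n$, $y\in[0,1]^Q$ and
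$(i,j)\in Q$.
\end{corollary}

\begin{proof}
Now \eqref{key} holds for every $t\in[0,1]$, because a sum of nonnegative
numbers is at least each of them. The derivation of \eqref{gw} in
Theorem~\ref{main}(a) applies unchanged.
\end{proof}

\section{Conclusion}

Once each linearization equation is read as a pair of inequalities, a
compact linearization consists of two families of constraints of the same
shape. One implication extracts the two upper Glover--Woolsey bounds from
the first family and the lower bound from the second. Mallach's conditions
say that each bound is reached in this way. They are always sufficient.
Apart from trivial pairs, they are necessary for programs with inequalities
only, whereas dependent equations can give consistency without them.

\end{document}
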